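# Recurrent Neural Networks for Gaussian Least Absolute Deviation Problems: A 1/t Lower Bound and Its Attainment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Sun, and Zhang designed two globally convergent recurrent neural networks for least absolute deviation (LAD) problems and left their convergence rates open. This paper determines the rates, and shows that their order cannot be improved, for unconstrained problems with a Gaussian model matrix and independent, identically distributed atomless noise. The results hold in the limit where both dimensions of the matrix grow proportionally while time is fixed. First, the smallest distance to the LAD solution achievable with $k$ rounds of sublinearly many matrix–vector products is found exactly. It is asymptotic to $K/k$ with an explicit $K$, although the matrix is well conditioned. Second, every network with an $L$-Lipschitz vector field, a Lipschitz output, initial speed $O(L)$, and a bounded number of such rounds per evaluation has error at least $c/(1+Lt)$, however many neurons it has. Third, the two networks of Hu, Sun, and Zhang attain this order without any tuning.**

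***Index Terms*—Convergence rate, least absolute deviation (LAD), lower bound, random matrix, recurrent neural network (RNN).**

## I. Introduction

CONSIDER the least absolute deviation (LAD) problem

$$\min_{x\in\Re^n}\ \|Ax-b\|_1,\qquad b=Ax_0+e \tag{1}$$

where $A\in\Re^{m\times n}$ is a model matrix, $x_0$ is a parameter vector, and $e$ is noise. Many recurrent neural networks (RNNs) have been designed for (1) and its constrained versions, e.g., [1]–[3]. Those of Hu, Sun, and Zhang [3] are particularly economical. Let $g$ be the projection onto $Y=[-1,1]^m$. For (1), their equations [3, (21) and (22)] are

$$\textbf{NN-I:}\quad \dot x=-\beta_1A^Ty,\quad \dot y=\beta_2(w-y),\quad w=g\big(y+A(x-A^Ty)-b\big)$$

$$\textbf{NN-II:}\quad \dot x=-\beta_1A^Tw,\quad \dot y=\beta_2(w-y),\quad w=g(y+Ax-b)$$

with gains $(\beta_1,\beta_2)=(\lambda,2\lambda)$ and $(2\lambda,\lambda)$, respectively. Global convergence was proved in [3], but speed was studied only by simulation on dense random problems. On a tall random matrix, the gradient network for least squares converges exponentially at a rate independent of the dimension. One may hope that a better architecture would do the same for LAD.

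The available theory does not decide this. Worst-case lower bounds for saddle point problems and linear systems [4], [5] use specially constructed matrices. The bounds of Xiong [6] for a restarted primal–dual method on random linear programs are upper bounds, and they grow with the dimension. The closest work is that of Celentano, Montanari, and Wu [7], who proved that approximate message passing is optimal among row-wise Lipschitz first-order iterations on Gaussian data. Their bound concerns the distance to $x_0$. It gives no rate of approach to the solution of (1).

Two questions are addressed here. 1) How fast can any RNN approach the solution of a large random LAD problem? 2) How far are NN-I and NN-II from that limit?

We take $A$ Gaussian and the noise atomless, and let $m\to\infty$ with $n/m\to\gamma\in(0,1)$. For Lipschitz networks that use $A$ through a bounded number of rounds of products, as specified in Definition 2, the error at any fixed time $t$ is at least of order $1/(1+t)$. Both NN-I and NN-II have error of exactly this order. Within this class, additional neurons and different connections can therefore gain only a constant factor. The lower bound also applies to any solver in the class for constrained problems that include (1). The upper bound is proved for (1) only.

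Section II describes the random problem, and Section III the computational models. Section IV proves the lower bounds. Section V analyzes NN-I and NN-II, and Section VI concludes. Two technical proofs are in the Appendix.

## II. Problem Formulation

Throughout, $A$ has independent $N(0,1/m)$ entries, $n/m\to\gamma\in(0,1)$, and $x_0$ is deterministic. The entries of $e$ are independent of $A$ and of each other, with a fixed common law that has no atoms. No moments are required, so Gaussian, Laplace, and Cauchy noise are all covered. A solution of (1) is denoted by $x^*$.

For vectors of any dimension, put $\langle u,v\rangle=u^Tv/m$ and $\|u\|^2=\langle u,u\rangle$. For matrices, $\|\cdot\|$ is the spectral norm. Thus $\|A\|\le2$ with probability tending to one. Scalar functions and products act on vectors componentwise.

The symbol $o(1)$ denotes a quantity tending to zero in probability as $m\to\infty$, and $u\approx v$ means that $u-v$ has size $o(1)$. A quantity is *bounded* if its size is below a constant with probability tending to one. The constants $c,C>0$ do not depend on $m$.

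Let $Z$ be standard normal and independent of $e_1$. For $a\ge0$ and $\tau>0$, define

$$M(a,\tau)=\mathbb E\Big[\max_{|y|\le1}\Big(y(aZ-e_1)-\frac{\tau y^2}2\Big)-|e_1|\Big]-\frac{\gamma a^2}{2\tau}$$

and $M(a)=\sup_\tau M(a,\tau)$.

*Lemma 1:* The function $M(a)$ has a unique minimizer $\alpha$, and $\alpha>0$. With $\bar p=\alpha Z-e_1$, there is a unique $\theta>0$ such that

$$\Pr(|\bar p|<\theta)=\gamma,\qquad \theta^2\sigma^2=\gamma\alpha^2,\qquad\text{where }\sigma^2=\mathbb E\,g(\bar p/\theta)^2. \tag{2}$$

*Proof:* This is Theorem 2.1 of Bellec and Koriyama [8] for the absolute loss and atomless noise. ■

Note that

$$2\tau^2\,\partial_\tau M(a,\tau)=\gamma a^2-\mathbb E\min\{(aZ-e_1)^2,\tau^2\} \tag{3}$$

which is decreasing in $\tau$. Hence

$$M(\alpha)=M(\alpha,\theta)=\mathbb E\big[\bar p\,g(\bar p/\theta)-|e_1|\big]-\sqrt\gamma\,\alpha\sigma. \tag{4}$$

Let $q$ be the density of $\bar p$. It is positive, bounded, and continuous. Put $\kappa=\gamma/\theta=\sqrt\gamma\,\sigma/\alpha$ and

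$$\varphi_\tau(r)=\mathbb E\,g\Big(\frac{r+\tau Z}\theta\Big),\qquad \Psi(\rho)=\frac1{\sigma^2}\,\mathbb E\,\varphi_{\alpha\sqrt{1-\rho}}\big(\alpha\sqrt\rho\,Z-e_1\big)^2 .$$

The optimal errors will be the numbers $\varepsilon_k$ given by

$$\rho_0=0,\qquad\rho_{k+1}=\Psi(\rho_k),\qquad\varepsilon_k=\alpha\sqrt{1-\rho_k}. \tag{5}$$

*Lemma 2:* The function $\Psi$ is continuous and increasing on $[0,1]$, every $\varepsilon_k$ is positive, and

$$\lim_{k\to\infty}k\,\varepsilon_k=K:=\frac{3\sqrt\pi\,\gamma}{q(\theta)+q(-\theta)} .$$

*Proof:* Let $\bar p'=\alpha Z'-e_1$, where $(Z,Z')$ is a standard normal pair with correlation $\rho$. Then $\sigma^2\Psi(\rho)=\mathbb E\,g(\bar p/\theta)g(\bar p'/\theta)$, so $\Psi$ is continuous and $\Psi(1)=1$. Gaussian integration by parts and (2) give

$$\Psi'(\rho)=\gamma^{-1}\Pr(|\bar p|<\theta,\ |\bar p'|<\theta)\in(0,1),\qquad \rho<1 .$$

Thus $\rho<\Psi(\rho)<1$ for $\rho<1$, and $\rho_k$ increases to 1.

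Write $\rho=1-\delta$. The half-sum and half-difference of $\bar p,\bar p'$ are independent. The latter is normal with mean absolute value $\alpha\sqrt{\delta/\pi}$. The density of the former tends uniformly to $q$ as $\delta\to0$. Exactly one of $\bar p,\bar p'$ lies in $(-\theta,\theta)$ when the interval between them contains exactly one of $\pm\theta$. The probability of this event equals $2\gamma(1-\Psi'(\rho))$ and is asymptotic to $2\alpha\sqrt{\delta/\pi}\,(q(\theta)+q(-\theta))$.

Therefore $1-\Psi'(1-\delta)\sim3\alpha\sqrt\delta/K$. For $\delta_k=1-\rho_k$, integration gives $\delta_k-\delta_{k+1}\sim(2\alpha/K)\delta_k^{3/2}$. Hence $\delta_{k+1}^{-1/2}-\delta_k^{-1/2}\to\alpha/K$, which proves the claim. ■

The decay is slow because $\Psi'(1)=1$. This comes from the first equation in (2), which reflects the fact that a nondegenerate LAD solution fits exactly $n$ observations.

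*Lemma 3:* Let $x_0=0$ and $\Phi(x)=(\|Ax-e\|_1-\|e\|_1)/m$. Then $\Phi(x^*)\approx M(\alpha)$ and $\|x^*\|\approx\alpha$. Every $x$ with $\Phi(x)\approx\Phi(x^*)$ satisfies $x\approx x^*$.

*Proof:* This is a standard use of the Gaussian min–max theorem [9]. Details are in the Appendix. ■

## III. Computational Models

### A. Models

*Definition 1:* A *procedure* is given $b$, may use independent randomness, and sees $A$ only through products $Av$ and $A^Tu$. Each query vector may be any measurable function of what has been seen. The total number of products is at most a deterministic $n_0=o(m)$. A *round* is a string of products with $A$ followed by a string of products with $A^T$.

*Definition 2:* An *$(L,\ell,\Delta)$-network* is a system

$$\dot u=F(u),\qquad x=\mathcal O(u)$$

of any dimension, with initial state independent of $A$, that has the following properties.

1) For each $u$, both $F(u)$ and $\mathcal O(u)$ are computed by a procedure with $\ell$ rounds.
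2) With probability tending to one, $F$ is $L$-Lipschitz, $\mathcal O$ is $\Delta$-Lipschitz, and $\|F(u(0))\|\le\Delta L$.

Here $L,\ell,\Delta$ do not depend on $m$.

Some bound such as $L$ is necessary, since multiplying $F$ by a constant rescales time. With bounded $x(0)$ and $y(0)$, NN-I and NN-II satisfy the definition with $\ell=2$ and $L=C\max\{\beta_1,\beta_2\}$. The activation functions in Definition 2 need not act componentwise, and they may be tuned to $\gamma$ and the noise law.

In the proofs we translate $x$ by $x_0$ and assume $b=e$. This costs no round: a procedure given $x_0$ and $e$ can form the original $b$ by one additional product at the start of its first round.

### B. The Part of the Matrix Seen by a Procedure

By padding and orthogonalization, we may assume that the order of the two types of queries is fixed, and that the query vectors $v_i\in\Re^n$ and $u_i\in\Re^m$ form Euclidean orthonormal families. Let $Q$ and $P$ be the projections onto their spans. Let $Q_j$ and $P_j$ be the corresponding projections for the first $j$ rounds.

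A bounded vector $x\in\Re^n$ is *visible* if $x\approx Qx$. A bounded $y\in\Re^m$ is visible if $y\approx Py$. Visible vectors may depend on all of $A$.

The next lemma is a form of the Gaussian conditioning technique of Bolthausen [10] and Bayati and Montanari [11].

*Lemma 4:* There are random $m\times n$ matrices $G=GQ$ and $H=PH$ with the following properties.

1) $(A-G-H)Q\approx0$ and $P(A-G-H)\approx0$.
2) $G^TG\approx Q$ and $HH^T\approx\gamma P$.
3) Let $x^1,\dots,x^l$ be visible, with $l$ fixed. Let $\phi(e_1,z)$ be continuous on $\Re\times\Re^l$ with $|\phi|\le C(1+z^Tz)$, or such a function times the indicator that $z_1-e_1$ lies in a given interval. Then
$$\frac1m\sum_i\phi\big(e_i,(Gx^1)_i,\dots,(Gx^l)_i\big)\approx\mathbb E\,\phi(e_1,\mathbf Z)$$
where $\mathbf Z$ is centered normal, independent of $e_1$, with covariances $\langle x^a,x^{a'}\rangle$.
4) For fixed $j$, $Q_{j+1}H^T(I-P_j)\approx0$. For bounded $x$ and $\tau=\|(Q-Q_j)x\|$,
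$$P_j\,g\big((Gx-e)/\theta\big)\approx P_j\,\varphi_\tau(GQ_jx-e).$$

The errors are uniform over uniformly bounded families, which in 3) must be uniformly visible.

*Proof:* See the Appendix. ■

For visible $x$ and a fixed bounded Lipschitz function $\varphi$, Gaussian integration by parts in 3) gives

$$G^T\varphi(Gx-e)\approx\big[\mathbb E\,\varphi'(\|x\|Z-e_1)\big]\,x. \tag{6}$$

Indeed, the difference of the two sides is visible, and its inner product with every visible vector is $o(1)$.

For the analysis, we *extend* every procedure by $\lceil\log m\rceil$ subgradient steps for $\Phi$, starting at zero with step size $(\log m)^{-1/2}$, and then query the averaged iterate. Since $\Phi$ is convex and 2-Lipschitz and $x^*$ is bounded, this point is $o(1)$-optimal. By Lemma 3, $x^*$ is then visible. From now on $G,H,P,Q$ refer to the extended procedure. Define

$$p=Gx^*-e,\qquad y^\circ=g(p/\theta),\qquad r^\circ=p-\theta y^\circ .$$

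*Lemma 5:* The vector $y^\circ$ is visible, $\|y^\circ\|\approx\sigma$, and

$$Hx^*\approx-\theta y^\circ,\quad H^Ty^\circ\approx-\kappa x^*,\quad Ax^*-e\approx r^\circ,\quad A^Ty^\circ\approx0 .$$

*Proof:* Lemma 4 gives $\|y^\circ\|\approx\sigma$. Since $y^\circ\in Y$, Lemma 4 and (4) also give

$$\Phi(x^*)\ge\langle y^\circ,Ax^*-e\rangle-\frac{\|e\|_1}m\approx M(\alpha)+\sqrt\gamma\,\alpha\sigma+\langle y^\circ,Hx^*\rangle .$$

By Lemma 3, $\langle y^\circ,Hx^*\rangle\le-\sqrt\gamma\,\alpha\sigma+o(1)$. As $\|H\|\le\sqrt\gamma+o(1)$, expanding the squares yields

$$\|Hx^*+\theta y^\circ\|^2\le(\sqrt\gamma\,\alpha-\theta\sigma)^2+o(1)=o(1)$$

$$\|H^Ty^\circ+\kappa x^*\|^2\le(\sqrt\gamma\,\sigma-\kappa\alpha)^2+o(1)=o(1).$$

The first relation shows that $y^\circ$ is visible and that $Ax^*\approx Gx^*-\theta y^\circ=e+r^\circ$. By (6) and (2), $G^Ty^\circ\approx\kappa x^*$. The second relation then gives $A^Ty^\circ\approx0$. ■

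## IV. Lower Bounds

### A. Procedures

*Theorem 1:* In the model of Section II, fix $k\ge1$. The output $\hat x$ of any procedure with $k$ rounds satisfies

$$\|\hat x-x^*\|\ge\varepsilon_k-o(1).$$

When $x_0=0$, some procedure with $k$ rounds and two products per round achieves $\|\hat x-x^*\|\approx\varepsilon_k$.

*Proof:* Query $\hat x$ in round $k+1$, and then extend the procedure. Put $a_j=\|Q_{j+1}x^*\|^2/\|x^*\|^2$. Lemma 5 and part 4) of Lemma 4 give

$$\kappa\,Q_{j+1}x^*\approx-Q_{j+1}H^TP_jy^\circ .$$

Since $\kappa^2\alpha^2=\gamma\sigma^2$, it follows that

$$a_j\le\|P_jy^\circ\|^2/\sigma^2+o(1).$$

In particular, $a_0\approx0$.

For $j\ge1$, let $\tau=\|(Q-Q_j)x^*\|$, so that $\tau^2\approx\alpha^2(1-a_{j-1})$. Parts 4) and 3) of Lemma 4 give

$$\|P_jy^\circ\|^2\le\|\varphi_\tau(GQ_jx^*-e)\|^2+o(1)=\sigma^2\Psi(a_{j-1})+o(1).$$

Part 3) applies to this random $\tau$ because $\varphi_\tau$ is uniformly Lipschitz in $\tau$. Thus $a_j\le\Psi(a_{j-1})+o(1)$, and Lemma 2 yields $a_k\le\rho_k+o(1)$. Since $\hat x=Q_{k+1}\hat x$,

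$$\|\hat x-x^*\|^2\ge(1-a_k)\|x^*\|^2\ge\varepsilon_k^2-o(1).$$

For attainment we use a message passing iteration in the style of [7], [12]. Start from $x^0=0$, $y^0=0$, and set

$$y^{j+1}=\varphi_{\varepsilon_j}(Ax^j-e+\theta y^j),\qquad x^{j+1}=x^j-A^Ty^{j+1}/\kappa .$$

After querying $x^k$ and extending, all iterates are visible. We prove by induction that

$$\kappa x^j\approx-H^Ty^j,\qquad\|x^j\|^2\approx\langle x^j,x^*\rangle\approx\alpha^2\rho_j. \tag{7}$$

This is clear for $j=0$. Given (7), we have $Hx^j\approx-\theta y^j$, and so $y^{j+1}\approx\varphi_{\varepsilon_j}(Gx^j-e)$. Also, $x^*-x^j$ is asymptotically orthogonal to $x^j$ and has norm $\varepsilon_j+o(1)$. Lemma 4 and (6) therefore give

$$\|y^{j+1}\|^2\approx\langle y^{j+1},y^\circ\rangle\approx\sigma^2\rho_{j+1},\qquad G^Ty^{j+1}\approx\kappa x^j .$$

The last relation implies $\kappa x^{j+1}\approx-H^Ty^{j+1}$. The rest of (7) follows from $\kappa x^*\approx-H^Ty^\circ$ and $HH^T\approx\gamma P$. Finally, (7) gives $\|x^k-x^*\|^2\approx\varepsilon_k^2$. ■

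### B. Neural Networks

A continuous-time network evaluates its products at every instant, so Theorem 1 does not apply directly. However, Picard iteration can treat all instants of a grid in the same rounds.

*Theorem 2:* In the model of Section II, the output of every $(L,\ell,\Delta)$-network satisfies, for each fixed $t\ge0$,

$$\|x(t)-x^*\|\ge\frac c{1+Lt}-o(1)$$

where $c>0$ depends only on $\gamma$, the noise law, $\ell$, and $\Delta$.

*Proof:* Fix an integer $i_0$ and put $h=t/i_0$. For $0\le i\le i_0$, define

$$u_i^0=u(0),\qquad u_i^{j+1}=u(0)+h\sum_{l<i}F(u_l^j).$$

For each $j$, the evaluations of $F$ can run side by side. Hence $\mathcal O(u_{i_0}^j)$ is the output of a procedure with $\ell(j+1)$ rounds. Induction gives

$$\|u_i^j-u_i^{j-1}\|\le\Delta(Lh)^j\binom ij\le\Delta\frac{(Lt)^j}{j!}$$

and the last expression is at most $\Delta2^{-j}$ when $j\ge8Lt$. For $j\ge i_0$, the points $u_i^j$ are the Euler iterates. Thus, for any $j\ge8Lt$, the point $u_{i_0}^j$ is within $\Delta2^{-j}$ of the Euler approximation of $u(t)$.

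The Euler error tends to zero as $i_0\to\infty$, uniformly in $m$. Since $i_0$ is arbitrary, Theorem 1 gives

$$\|x(t)-x^*\|\ge\varepsilon_{\ell(j+1)}-\Delta^22^{-j}-o(1).$$

By Lemma 2, $\varepsilon_k\ge c'/k$ for all $k\ge1$. There is therefore a $j_0$, independent of $L$ and $t$, such that the second term is at most half the first for $j\ge j_0$. Take $j=\max\{j_0,\lceil8Lt\rceil\}$. ■

A network may still converge exponentially on each individual instance. Theorem 2 shows that the constants in such an estimate cannot be uniform in the dimension, even on typical instances.

## V. Convergence Rates of NN-I and NN-II

The Lyapunov functions in [3] decrease at a rate governed by residuals, which can be small far from the solution. We add a cross term whose derivative controls the cube of the distance to the solution. Adding a cross term is a familiar device from hypocoercivity [13]. Here the term is built from the matrix $H$ of Lemma 4.

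### A. Two Cubic Inequalities

Let $\Pi$ be the orthogonal projection onto the complement of $x^*$. For $\nu\in\Re^m$ and $w\in Y$, define

$$D_1(\nu)=\frac{\|\nu\|_1}m-\langle y^\circ,\nu\rangle,\qquad D_2(w)=\langle r^\circ,y^\circ-w\rangle .$$

Both are nonnegative, because $y^\circ\in Y$ and $y_i^\circ r_i^\circ=|r_i^\circ|$.

*Lemma 6:* Let $\delta x$ be visible, let $\delta\nu=\nu-r^\circ$ be bounded, and let $w\in Y$ be visible. Put $\delta w=w-y^\circ$, and let $R\approx A\,\delta x-\delta\nu$. Then

$$-2\langle R,H\Pi\,\delta x\rangle\ge c\|\delta x\|^3-\|R\|^2-CD_1(\nu)-o(1) \tag{8}$$

$$2\langle\delta w,H\Pi A^Tw\rangle\ge c\|\delta w\|^3+\|\Pi A^Tw\|^2-CD_2(w)-o(1). \tag{9}$$

The constants depend only on $\gamma$, the noise law, and the bounds on $\|\delta x\|$ and $\|\delta\nu\|$.

*Proof:* Additive $o(1)$ terms are omitted from the inequalities in this proof. Let

$$B=\{i:|p_i|<\theta\},\qquad N=B^c,\qquad s=\big||p|-\theta\big|,\qquad\varsigma=\operatorname{sign}p .$$

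On $B$ we have $r^\circ=0$ and $1-|y^\circ|=s/\theta$. On $N$ we have $y^\circ=\varsigma$ and $r^\circ=\varsigma s$. Hence

$$D_1\ge\theta^{-1}\langle s,1_B|\delta\nu|\rangle+2\langle1_N,(-\varsigma\nu)^+\rangle,\qquad D_2=\langle s,1_N|\delta w|\rangle. \tag{10}$$

Also $D_1\le2\|\delta\nu\|$, so $D_1$ is bounded. Put $v=Gx^*-\theta y^\circ$. This vector is bounded, equals $e$ on $B$, and satisfies $v\approx Ax^*$.

*Step 1: Gaussian estimates.* Let $\xi=Gx$, where $x$ is visible and orthogonal to $x^*$, and let $d=\|x\|$. By part 3) of Lemma 4, averages may be computed as if $\xi_i$ were $N(0,d^2)$ and independent of $(e_i,p_i)$. Thus

$$\|1_B\xi\|^2\approx\gamma d^2,\qquad\langle1_B\xi,v\rangle\approx0,\qquad\langle1_B\xi,y^\circ\rangle\approx0 . \tag{11}$$

Since $q$ is positive near $\pm\theta$ and $d$ is bounded, each of $B$ and $N$ contains a fraction at least $cd$ of all rows with $s_i\le\min\{1,\theta\}d$. For either choice of sign, a fixed proportion of these rows have $\pm\varsigma_i\xi_i\ge2d$. Consequently

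$$\big\|1_N\min\{1,(-\varsigma\xi-s)^+\}\big\|^2\ge cd^3,\qquad\big\|1_B(\varsigma\xi-s/\theta)^+\big\|^2\ge cd^3 . \tag{12}$$

Since $q$ is bounded, integration over $s$ gives $\|(|\xi|-\Lambda s)^+\|^2\le Cd^3/\Lambda$ for each fixed $\Lambda>0$. For bounded $u$, therefore,

$$|\langle\xi,u\rangle|\le\Lambda\langle s,|u|\rangle+C(d^3/\Lambda)^{1/2}\|u\| \tag{13}$$

with $C$ independent of $\Lambda$.

*Step 2: Proof of (8).* Write $\delta x=ax^*+\Pi\delta x$, and put

$$\xi=G\Pi\delta x,\quad d=\|\Pi\delta x\|,\quad\chi=\delta\nu-1_N\xi-av,\quad\Xi=\|\chi\|^2+D_1 .$$

Then $R-H\Pi\delta x\approx\xi+av-\delta\nu=1_B\xi-\chi$. Take squared norms, and use (11) and $\|H\Pi\delta x\|^2\le\gamma d^2$. The terms $\gamma d^2$ cancel, leaving

$$\|R\|^2-2\langle R,H\Pi\delta x\rangle\ge\|\chi\|^2-2\langle\xi,1_B\delta\nu\rangle . \tag{14}$$

To bound $a$, test $\chi$ against $\eta=1_B\,s\,g(v)$. By (10), $|\langle\eta,\delta\nu\rangle|\le\theta D_1$. The quantity $\langle\eta,v\rangle$ has a positive limit, because $v=e$ on $B$ and $e_1\ne0$ almost surely. Hence $|a|\le C(\|\chi\|+D_1)$, and so

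$$a^2\le C\Xi,\qquad\|1_B\delta\nu\|^2\le\|\delta\nu-1_N\xi\|^2\le C\Xi .$$

To bound $d$, let $\omega=1_N\min\{1,(-\varsigma\xi-s)^+\}$. On $N$ we have $-\varsigma\xi-s=-\varsigma\nu+\varsigma(\delta\nu-\xi)$. By (10),

$$\|\omega\|^2\le\langle\omega,-\varsigma\xi-s\rangle\le D_1/2+\|\omega\|\,\|\delta\nu-1_N\xi\| .$$

Thus $\|\omega\|^2\le C\Xi$, and (12) gives $d^3\le C\Xi$. As $a$ is bounded, $\|\delta x\|^3\le C\Xi$.

Now (13) gives $|\langle\xi,1_B\delta\nu\rangle|\le\Lambda\theta D_1+C\Lambda^{-1/2}\Xi$. For a sufficiently large constant $\Lambda$, the right side of (14) is at least $\Xi/2-CD_1$. This proves (8).

*Step 3: Proof of (9).* Since $A^Tw\approx(G+H)^T\delta w$,

$$2\langle\delta w,H\Pi A^Tw\rangle-\|\Pi A^Tw\|^2\approx\|\Pi H^T\delta w\|^2-\|\Pi G^T\delta w\|^2 . \tag{15}$$

Lemma 5 and (2) give

$$\|\Pi H^T\delta w\|^2\approx\gamma\big(\|\delta w\|^2-\langle y^\circ,\delta w\rangle^2/\sigma^2\big).$$

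This time put

$$x=\Pi G^T\delta w/\gamma,\quad\xi=Gx,\quad d=\|x\|,\quad\chi=\delta w-1_B\xi .$$

The vector $x$ is visible and orthogonal to $x^*$, and $\langle\xi,\delta w\rangle=\gamma d^2$. By (11),

$$\|\chi\|^2\approx\|\delta w\|^2-\gamma d^2+2\langle\xi,1_N\delta w\rangle .$$

Hence the right side of (15), divided by $\gamma$, is within $o(1)$ of

$$\|\chi\|^2-\langle y^\circ,\chi\rangle^2/\sigma^2-2\langle\xi,1_N\delta w\rangle . \tag{16}$$

The set $N'=\{i:|p_i|>\theta+1\}$ contains a positive limiting fraction of the rows. The part of $y^\circ$ outside $N'$ therefore has squared norm at most $(1-c)\sigma^2$. By (10), the rows in $N'$ contribute at most $D_2$ to $|\langle y^\circ,\chi\rangle|$. Both vectors are bounded, so

$$\langle y^\circ,\chi\rangle^2/\sigma^2\le(1-c)\|\chi\|^2+CD_2 .$$

On $B$, the condition $w\in Y$ gives $\varsigma\,\delta w\le s/\theta$, and hence $-\varsigma\chi\ge\varsigma\xi-s/\theta$. By (12), $d^3\le C\|\chi\|^2$. Since $1_N\delta w=1_N\chi$, (13) gives

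$$|\langle\xi,1_N\delta w\rangle|\le\Lambda D_2+C\Lambda^{-1/2}\|\chi\|^2 .$$

For large $\Lambda$, (16) is thus at least $c\|\chi\|^2-CD_2$. Finally, $\|\delta w\|^3\le(\|\chi\|+d)^3\le C\|\chi\|^2$. This proves (9). ■

### B. The Rate

*Theorem 3:* In the model of Section II, consider NN-I with fixed gains $\beta_2\ge\beta_1>0$, or NN-II with any fixed positive gains. Let the initial state be independent of $A$, with $\|x(0)-x_0\|+\|y(0)\|\le\Delta$. Then, for each fixed $t\ge0$,

$$\frac c{1+t}-o(1)\le\|x(t)-x^*\|\le\frac C{1+t}+o(1)$$

where $c,C>0$ depend only on $\gamma$, the noise law, the gains, and $\Delta$.

*Proof:* The lower bound follows from Theorem 2. For the upper bound, write both networks as

$$\dot z=-\beta_1A^Tw,\quad\dot y=\beta_2(w-y),\quad w=g(y+A\bar x-e),\quad\bar x=z-\mu A^Ty . \tag{17}$$

For NN-II, $z=x$ and $\mu=0$. For NN-I, $z=x-(\beta_1/\beta_2)A^Ty$ and $\mu=1-\beta_1/\beta_2\ge0$.

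Fix $T$. When $\|A\|\le2$, the Lipschitz constant and the initial speed of (17) are bounded independently of $m$. Take as the procedure the Euler scheme for (17) on $[0,T]$ with $\lceil\log m\rceil$ steps, extended as in Section III. It queries its approximations of $\bar x$ and $w$, and its error is $o(1)$. So $\bar x(t)$ and $w(t)$ are visible uniformly on $[0,T]$. All $o(1)$ terms below are uniform on this interval.

Put

$$\delta x=\bar x-x^*,\qquad\nu=y+A\bar x-e-w,\qquad R=w-y .$$

Lemma 5 gives $R\approx A\delta x-\delta\nu$. The definition of $w$ gives $w_i\nu_i=|\nu_i|$, so $\langle\delta w,\delta\nu\rangle=D_1(\nu)+D_2(w)$. Define

$$V=\frac{\|z-x^*\|^2}{2\beta_1}+\frac{\|y-y^\circ\|^2+\mu\|A^Ty\|^2}{2\beta_2},\qquad S=D_1+D_2+\|R\|^2+\mu\|A^Ty\|^2 .$$

For NN-I with its original gains, $V$ is, up to a factor and an $o(1)$ term, the Lyapunov function of [3] centered at $(x^*,y^\circ)$. Using $A^Ty^\circ\approx0$, we obtain

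$$\begin{aligned}\dot V&=-\langle\delta x+\mu A^Ty,A^Tw\rangle+\langle\delta w-R,R\rangle+\mu\langle A^Ty,A^TR\rangle\\&\approx-\langle A\delta x-R,\delta w\rangle-\|R\|^2-\mu\|A^Ty\|^2\approx-S .\end{aligned}$$

In particular, $V(t)\le V(0)+o(1)$. Thus $\|\delta x\|$, $\|\delta\nu\|$, and $S$ have bounds independent of $T$, and the constants in Lemma 6 do not depend on $T$.

Now introduce the cross term

$$J=-\langle y-y^\circ,H\Pi(z-x^*)\rangle .$$

It satisfies $|J|\le CV$ and

$$\dot J=-\beta_2\langle R,H\Pi(\delta x+\mu A^Ty)\rangle+\beta_1\langle\delta w-R,H\Pi A^Tw\rangle .$$

Apply (8) and (9). The term containing $\mu$ is at most $CS$ in absolute value. Since $\|H\|\le1$ with probability tending to one,

$$2|\langle R,H\Pi A^Tw\rangle|\le\|R\|^2+\|\Pi A^Tw\|^2$$

and the last term is absorbed by the corresponding term of (9). Therefore

$$\dot J\ge c\big(\|\delta x\|^3+\|\delta w\|^3\big)-CS-o(1).$$

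For a sufficiently large constant $\Lambda$, the function $W=\Lambda V-J$ satisfies $V\le W\le2\Lambda V$ and

$$\dot W\le-c\big(\|\delta x\|^3+\|\delta w\|^3+S\big)+o(1).$$

Moreover, $V\le C(\|\delta x\|^2+\|\delta w\|^2+S)$ and $S$ is bounded. It follows that

$$\dot W\le-cW^{3/2}+o(1).$$

Comparison with the scalar equation gives $W(t)\le C(1+t)^{-2}+o(1)$ on $[0,T]$, with $C$ independent of $T$. Finally, $\|A^Ty\|\le2\|y-y^\circ\|+o(1)$, so $\|x-x^*\|\le C\sqrt V+o(1)$ for both networks. ■

With the gains of [3], rescaling time shows that both networks have error of exact order $1/(1+\lambda t)$.

## VI. Conclusion

For unconstrained Gaussian LAD problems in the proportional limit, the optimal error after $k$ rounds of products is given by (5) and is asymptotic to $K/k$. Every network satisfying Definition 2 consequently needs time of order at least $1/(L\varepsilon)$ to reach a small error $\varepsilon$. NN-I and NN-II reach it in time of this order, with no knowledge of the noise law. On these problems their speed can be improved within the class by at most a constant factor, and their errors are within a constant factor of each other.

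Theorem 2 does not cover non-Lipschitz networks or networks supplied with a precomputed inverse or factorization. The upper bound for constrained problems and the extension to non-Gaussian matrices, both of which occur in the experiments of [3], remain open.

## Appendix

*Proof of Lemma 3:* We use the following theorem [9]. Let $\Gamma\in\Re^{m\times n}$, $f\in\Re^m$, and $h\in\Re^n$ have independent standard normal entries. For continuous $\psi$ on a product of compact sets, put

$$X_1=\min_x\max_y\,\big[y^T\Gamma x+\psi(x,y)\big],\qquad X_2=\min_x\max_y\,\big[\|x\|_2f^Ty+\|y\|_2h^Tx+\psi(x,y)\big].$$

Then $\Pr(X_1<r)\le2\Pr(X_2\le r)$ for every $r$. If the sets are convex and $\psi$ is convex–concave, then also $\Pr(X_1>r)\le2\Pr(X_2\ge r)$.

Condition on $e$, and write $\Phi(x)=\max_{y\in Y}\langle y,Ax-e\rangle-\|e\|_1/m$. The minimum of the corresponding comparison objective over $\|x\|=a$ is

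$$M_m(a)=\max_{y\in Y}\big[\langle y,af-e\rangle-a\|h\|\|y\|\big]-\|e\|_1/m .$$

Substitute $-a\|h\|\|y\|=\sup_{\tau>0}\big(-\tau\|y\|^2/2-a^2\|h\|^2/(2\tau)\big)$. This expresses $M_m(a)$ as the supremum over $\tau$ of the empirical version of $M(a,\tau)$, with $\|h\|^2\approx\gamma$ in place of $\gamma$. For $a>0$, the right side of (3) decreases strictly through zero. The law of large numbers therefore gives convergence of the maximizing $\tau$, and $M_m(a)\approx M(a)$. The functions $M_m$ vanish at zero and have bounded Lipschitz constants. Hence $M$ is continuous and the convergence is uniform on $[0,2\alpha]$.

Apply the first comparison on the ball $\|x\|\le2\alpha$, with $-M(\|x\|)$ added to the objective. It gives $\Phi(x)\ge M(\|x\|)-o(1)$ uniformly on the ball. The second comparison, without this term, shows that the minimum of $\Phi$ on the ball is at most $M(\alpha)+o(1)$. Since $M(2\alpha)>M(\alpha)$, convexity gives $\Phi\ge M(2\alpha)-o(1)$ outside the ball.

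Thus $\Phi(x^*)\approx M(\alpha)$, and every $o(1)$-optimal point has norm $\alpha+o(1)$. This applies to $x$, $x^*$, and their midpoint. The parallelogram identity gives $x\approx x^*$. ■

*Proof of Lemma 4:* Let $P'$ and $Q'$ be the projections just before a query. Given the past, $(I-P')A(I-Q')$ is distributed as the same projection of a fresh copy of $A$. This follows by induction on the queries, since orthogonal components of a Gaussian matrix are independent.

At a query $v_i$, or at a query $u_i$, define respectively

$$f_i=(I-P')Av_i+P'\tilde f_i,\qquad h_i=(I-Q')A^Tu_i+Q'\tilde h_i$$

where $\tilde f_i,\tilde h_i$ are fresh $N(0,I/m)$ vectors. Each $f_i$ or $h_i$ is $N(0,I/m)$ and independent of the past, including $e$ and the earlier auxiliary vectors. Set

$$G=\sum_if_iv_i^T,\qquad H=\sum_iu_ih_i^T .$$

1) Telescoping $(I-P')A(I-Q')$ over the queries gives

$$A-G-H=(I-P)A(I-Q)-\sum_iP'f_iv_i^T-\sum_iu_ih_i^TQ'$$

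where $P',Q'$ are taken at the respective query. In the bases $(u_i)$ and $(v_i)$, each sum is a matrix of size at most $n_0\times n_0$. It has independent $N(0,1/m)$ entries on a fixed pattern and zeros elsewhere. Its norm is $O(\sqrt{n_0/m})$ in probability, which proves 1).

2) The Gram matrices of the $o(m)$ independent vectors $f_i$, and of the $h_i$, converge in spectral norm to $I$ and $\gamma I$.

3) We may replace each $x^a$ by $Qx^a$. First let $\phi$ be bounded and Lipschitz, and fix the coordinates of the $x^a$ in the basis $(v_i)$. The summands are then independent and have the stated mean. By Hoeffding's inequality, a deviation of any fixed size has probability at most $2\exp(-cm)$. The bounded coordinate vectors have a net of any fixed mesh with $\exp(O(n_0))$ points. A union bound and the boundedness of $G$ make the convergence uniform.

The limiting laws form a weakly compact family, and the second moments in $z$ converge uniformly by 2). This extends the claim to continuous $\phi$ of quadratic growth in $z$. The interval indicators are allowed because $z_1-e_1$ has no atoms under any limiting law.

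4) The vectors $h_i$ from rounds after $j$ are independent of $Q_{j+1}$. Their projections by $Q_{j+1}$ form a Gaussian matrix of size at most $n_0\times n_0$ with variance $1/m$. This proves the first assertion.

For the second, condition on the first $j$ rounds. Fix the coordinates of $Qx$ and a vector $u=P_ju$ with $\|u\|=1$. The entries of $G(Q-Q_j)x$ are independent $N(0,\tau^2)$. Hence

$$\big\langle u,\ g((Gx-e)/\theta)-\varphi_\tau(GQ_jx-e)\big\rangle$$

is a sum of independent centered terms whose squared ranges add up to at most $4/m$. Hoeffding's inequality and nets of size $\exp(O(n_0))$ for $u$ and $Qx$ complete the proof. ■
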